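\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tm}{t_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sw}{\mbox{SW-GSEMO}}
\newcommand{\sws}{\mbox{SW-GSEMO$^*$}}

\title{Tight Runtime Bounds for Pareto Optimization\\ Using Sliding Window Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliding window selection speeds up Pareto optimization for submodular problems. Neumann and Witt showed that their algorithm \sw{} finds, with high probability, a $(1-1/e)$-approximation under a uniform constraint of size $r$ in $O(nr\log n)$ evaluations. We prove that the window can move much faster. Once gaps in the population are handled properly, $O(n\sqrt r\log(1/\delta))$ evaluations give the same ratio, with no $\varepsilon$ loss, with probability $1-\delta$. This bound is tight for $r\le n^{1-\Omega(1)}$. For strictly increasing functions and $r\le n^{1/3}$, the speed-up applies to the unmodified \sw. If the window rests briefly before it starts to move, the time drops to $O(n\log(r/\delta))$. For general cost constraints it drops to $O(n\log(1/\delta))$, whatever the budget.
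\end{abstract}

\section{Introduction}

Submodular functions model selection tasks, such as maximum coverage, in which an element is worth less the more has already been chosen. For a monotone submodular function on $n$ elements, of which at most $r$ may be selected, the greedy algorithm attains the ratio $1-1/e$ with $O(nr)$ evaluations~\cite{NWF}.

Pareto optimization treats the cost as a second objective and maintains a population of trade-offs. The algorithm GSEMO matches greedy guarantees in this way for uniform~\cite{FN} and general cost constraints~\cite{QSYT}, but its runtime bounds contain the population size. Neumann and Witt~\cite{NW} removed this factor by taking parents from a window that moves at constant speed from cost $0$ to the budget. Their \sw{} needs $O(nr\log n)$ evaluations for a uniform constraint. For a budget $B$ and minimum marginal cost $\delta_c$, they state the bound $O(n(B/\delta_c)\log(n+B/\delta_c))$. In both analyses the window waits at each cost value until one prescribed element has been inserted.

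Less time is known to suffice for guarantees in expectation. Stochastic greedy~\cite{MBKVK} and Crawford's biased Pareto optimization~\cite{Cr} reach an expected ratio of $1-1/e-\varepsilon$ with $O(n\log(1/\varepsilon))$ evaluations. Jiang et al.~\cite{JCZYC} observe that stochastic greedy has expected ratio $1-1/e$ after $O(n\log(2r))$ evaluations. These bounds do not imply that a run is likely to reach $1-1/e$. For general costs, the other evolutionary algorithms compared in~\cite{LQ} have bounds that are at least quadratic in $n$ or at least linear in $B/\delta_c$. For submodular objectives and linear costs, Li et al.~\cite{LFKK} obtain the ratio $1/2-\varepsilon$ in linear time with a threshold algorithm.

\subsection{Our contribution}

We determine how fast the window can move without losing the high-probability guarantee. We study a variant \sws{} that differs from \sw{} only when no individual has the cost at the lower end of the window. It then uses the best cheaper individual in its place. With $\delta$ denoting the failure probability, our results are as follows.
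\begin{itemize}
\item \sws{} finds a $(1-1/e)$-approximation in $O(n\sqrt r\log(1/\delta))$ evaluations (Theorem~\ref{th:main}), and this is tight (Theorem~\ref{th:lower}). So every time budget $\omega(n\sqrt r)$ succeeds with probability $1-o(1)$, and no budget $O(n\sqrt r)$ does in the worst case.
\item The same threshold holds for the unmodified \sw{} on strictly increasing functions with $r\le n^{1/3}$ (Theorem~\ref{th:orig}). Some condition of this kind is needed: if gains can vanish, \sw{} may need $\Omega(nr)$ evaluations (Theorem~\ref{th:gap}).
\item The factor $\sqrt r$ is caused by the start of the run. An initial delay reduces the time to $O(n\log(r/\delta))$ (Theorem~\ref{th:main}).
\item With the same delay, the guarantee of~\cite{NW} for general costs and non-submodular objectives is reached in $O(n\log(1/\delta))$ evaluations (Theorem~\ref{th:cost}).
\end{itemize}

Mutating the best solution below a moving cost bound is an idea of Crawford~\cite{Cr}; see also~\cite{YNN} for sliding windows under chance constraints. Counting on any optimal element, instead of the greedy one, goes back to~\cite{MBKVK}. Our new ingredient is an accounting of the steps that fall short of the greedy rate. A shortfall is likely only if some optimal elements lie well above that rate, and sampling these elements repays it many times over. The debt that remains is a small fraction of the largest singleton value. If that value is large, the run gains more than the debt at its very beginning.

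Section~\ref{sec:pre} fixes notation and Section~\ref{sec:alg} describes the algorithms. The upper bounds are in Section~\ref{sec:up} and the lower bounds in Section~\ref{sec:low}. The lower bounds concern these algorithms, not the query complexity of the problem. We have not optimized constants.

\section{Preliminaries}\label{sec:pre}

We identify $x\in\{0,1\}^n$ with the set of its one-bits, and write $x+i=x\cup\{i\}$, $f(i\mid x)=f(x+i)-f(x)$ and $y_+=\max\{y,0\}$.

\begin{definition}
A function $f\colon\{0,1\}^n\to\mathbb R_{\ge0}$ is \emph{monotone} if $f(i\mid x)\ge0$ for all $i\notin x$, and \emph{strictly increasing} if all these gains are positive. Its \emph{submodularity ratio}~\cite{ZV,QSYT} is the largest $\alpha\le1$ such that $f(i\mid x)\ge\alpha f(i\mid y)$ whenever $x\subseteq y$ and $i\notin y$. It is \emph{submodular} if $\alpha=1$.
\end{definition}

For monotone $f$, adding the elements of $y$ to $x$ one at a time gives
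\begin{equation}\label{eq:sub}
\sum_{i\in y}f(i\mid x)\ge\alpha\,(f(y)-f(x)).
\end{equation}

\begin{definition}
Let $f$ be monotone, let $c$ be a monotone integer-valued cost function with $c(0^n)=0$, and let $B$ be a positive integer. The problem is to maximize $f(x)$ subject to $c(x)\le B$. The optimal value is $\OPT$. The \emph{uniform constraint of size $r\le n$} is the case $c(x)=|x|$, $B=r$.
\end{definition}

A $\rho$-approximation is a feasible $x$ with $f(x)\ge\rho\,\OPT$. We assume $f(0^n)=0$ and $\OPT>0$. This loses nothing, because the algorithms only compare values and a ratio for $f-f(0^n)$ carries over to $f$.

We write $x\succeq y$ if $f(x)\ge f(y)$ and $c(x)\le c(y)$, and $x\succ y$ if moreover one of the inequalities is strict. Time is the number of evaluations.

\section{Sliding Window GSEMO Without Gaps}\label{sec:alg}

For a population $P$ and $b\ge0$, let $x(b)$ be the member of largest $f$-value among those of cost at most $b$. Algorithm~\ref{alg} defines \sws. It has a sliding time $\tm$ and an optional delay $t_0\ge0$.

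\begin{algorithm}[ht]
$P\leftarrow\{0^n\}$\;
\For{$t=1-t_0,\dots,\tm$}{
$b_t\leftarrow B\cdot t_+/\tm$\;
Pick a parent uniformly from the set $\{x(\lfloor b_t\rfloor),\,x(\lceil b_t\rceil)\}$\;
Obtain $y$ by flipping each of its bits independently with probability $1/n$\;
\If{no $z\in P$ satisfies $z\succ y$}{
Delete all $z$ with $y\succeq z$ from $P$ and insert $y$\;}}
\caption{\sws}\label{alg}
\end{algorithm}

The original \sw{}~\cite{NW} has $t_0=0$. It picks the parent uniformly among the members of cost $\lfloor b_t\rfloor$ or $\lceil b_t\rceil$, and uniformly from $P$ if there are none. \emph{The two selection rules agree whenever $P$ has a member of cost $\lfloor b_t\rfloor$.} It makes no difference below whether infeasible offspring are discarded.

Let $F(b)=f(x(b))$. This value is non-decreasing in $b$ and in time, and $F(c(y))\ge f(y)$ once a feasible $y$ has been created. \emph{Phase $j$} consists of the iterations $t\ge1$ with $\lfloor b_t\rfloor=j$. For $j<B$ it has at least $\tm/B-1$ iterations.

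Let $x_t$ be the individual $x(b_t)=x(\lfloor b_t\rfloor)$ just before iteration $t$. Element $i$ is \emph{tried} in iteration $t$ if the parent is $x_t$ and exactly bit $i$ flips. These events are disjoint for different $i$. Given the past, each has probability at least
\[
p=\frac1{2en}.
\]
After a try the set $x_t+i$ has been created, since it is the offspring or the parent. For a failure probability $\delta\in(0,1)$, we put $L=\ln(3/\delta)>1$ throughout. We need the following standard exponential moment bound.

\begin{lemma}\label{lem}
Let $m>0$ be fixed, and let the numbers $\xi_{t,i}\in[0,m]$ be determined before iteration $t$. Put $X_t=\sum_i\xi_{t,i}$. Let $Y_t=\xi_{t,i}$ if $i$ is tried in iteration $t$, and $Y_t=0$ if no element is tried. Then, with probability at least $1-e^{-L}$,
\[
p\sum_tX_t\le2\Big(\sum_tY_t+mL\Big).
\]
\end{lemma}

\begin{proof}
Since $1-e^{-y}\ge y/2$ on $[0,1]$, the conditional expectation of $e^{-Y_t/m}$ is at most $1-pX_t/(2m)\le e^{-pX_t/(2m)}$. Hence $\exp\big(\sum_t(pX_t/2-Y_t)/m\big)$ has expectation at most $1$. Apply Markov's inequality.
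\end{proof}

\section{Improved Runtime Bounds}\label{sec:up}

Theorem~1 of~\cite{NW} uses $\tm=4ern\ln n$ and has failure probability $O(1/n)$. For $\varepsilon=0$ and $\delta=1/n$, part~(a) of the next theorem saves a factor $\Theta(\sqrt r)$ and part~(b) a factor $\Theta(r)$.

\begin{theorem}\label{th:main}
Consider \sws{} on a monotone submodular function under a uniform constraint of size $r$. Let $\varepsilon\in[0,1]$ and $h=\min\{r,1/\varepsilon\}$, where $h=r$ if $\varepsilon=0$. Suppose that
\begin{itemize}
\item[(a)] $t_0=0$ and $\tm\ge3300\,n\sqrt h\,L$, or
\item[(b)] $t_0\ge2enL$ and $\tm\ge3300\,n(L+\ln h)$.
\end{itemize}
Then, with probability at least $1-\delta$, the final population contains a $(1-1/e-\varepsilon)$-approximation.
\end{theorem}

\begin{proof}
Scale $f$ so that $\OPT=1$, and fix an optimal set $O$ with $|O|=r$. Let $M=\max_if(\{i\})$, so that $1/r\le M\le1$. Each phase $j<r$ has at least $T=\tm/(2r)$ iterations. Put
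\[
\lambda=prT=\frac{\tm}{4en},\qquad K=\lceil32h\rceil.
\]
We have $\lambda\ge300\sqrt h\,L$ in case~(a) and $\lambda\ge300(L+\ln h)$ in case~(b). In both cases $K^2e^{-\lambda/4}\le e^{-L}$.

\emph{Step 1: progress in one phase.}
For $0\le j\le r$, let $v_j$ be the value of $F(j)$ at the start of phase $j$. Put $D_j=1-v_j\in[0,1]$ and $\mu_j=D_j/r$. Our goal is $D_r\le1/e+\varepsilon$. For an iteration $t$ of phase $j<r$ and $i\in O$, define
\[
g_{t,i}=\min\{M,\ f(x_t+i)-v_j\}\in[0,M].
\]
The individual $x_t$ may change during the phase, but we always have
\begin{equation}\label{eq:mean}
\sum_{i\in O}g_{t,i}\ge D_j=r\mu_j.
\end{equation}
Indeed, if all terms equal $M$, the sum is at least $1$. Otherwise one term equals $f(i\mid x_t)+f(x_t)-v_j$. Each other term is at least the gain of its element at $x_t$, because gains are at most $M$ and $f(x_t)\ge v_j$. Now~\eqref{eq:mean} follows from~\eqref{eq:sub}.

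Let $G_j$ be the largest $g_{t,i}$ over all tries of elements of $O$ in phase $j$, and $G_j=0$ if there is no such try. Then $v_{j+1}\ge v_j+G_j$. In terms of the \emph{deficit} $d_j=(\mu_j-G_j)_+\le1/r$ and the \emph{surplus} $s_j=(G_j-\mu_j)_+$, this reads
\begin{equation}\label{eq:rec}
D_{j+1}\le(1-1/r)D_j+d_j-s_j.
\end{equation}

\emph{Step 2: a deficit implies many chances of a surplus.}
Call an iteration of phase $j$ \emph{active} if no earlier try in this phase had a $g$-value above $\mu_j$. Put $\xi_{t,i}=(g_{t,i}-\mu_j)_+$ for active $t$ and $i\in O$, and $\xi_{t,i}=0$ otherwise. Define $X_t$ and $Y_t$ as in Lemma~\ref{lem}. At most one $Y_t$ per phase is nonzero, so the $Y_t$ of phase $j$ sum to at most $s_j$. If $d_j>0$, all iterations of phase $j$ are active.

Let $Z=\{\ell/(Kr):1\le\ell\le K\}$. For $z\in Z$, call an iteration $t$ of phase $j$ \emph{$z$-flat} if
\[
\sum_{i\in O}(g_{t,i}-\mu_j)_+<rz/2.
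\]
By~\eqref{eq:mean}, such an iteration also has $\sum_{i\in O}(\mu_j-g_{t,i})_+<rz/2$. So more than $r/2$ elements of $O$ have $g_{t,i}>\mu_j-z$, and trying one of them forces $d_j<z$.

Call phase $j$ \emph{bad} if, for some $z\in Z$, it has $d_j\ge z$ and at least $T/2$ iterations that are $z$-flat. Flatness is determined before the iteration. Hence a phase is bad with probability at most $K(1-pr/2)^{T/2}\le Ke^{-\lambda/4}$. By Markov's inequality, at most $r/K$ phases are bad, except with probability $K^2e^{-\lambda/4}\le e^{-L}$. Their deficits then sum to at most $1/K$.

Every phase $j$ that is not bad satisfies
\begin{equation}\label{eq:def}
d_j\le\frac1{Kr}+\frac{4p}\lambda\sum_{t\text{ in phase }j}X_t.
\end{equation}
This is clear if $d_j<1/(Kr)$. Otherwise take the largest $z\in Z$ with $z\le d_j$. More than $T/2$ iterations are not $z$-flat, and each of them is active and has $X_t\ge rz/2$. Thus $p\sum X_t\ge\lambda z/4$, and~\eqref{eq:def} follows from $d_j\le z+1/(Kr)$.

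\emph{Step 3: the surplus repays the deficit.}
Fix an index $j_0<r$. Sum over the phases $j_0\le j<r$, and apply Lemma~\ref{lem} with $m=M$ to their iterations. With probability at least $1-2e^{-L}$,
\[
\sum_{j\ge j_0}d_j\le\frac2K+\frac8\lambda\Big(\sum_{j\ge j_0}s_j+ML\Big).
\]
When we unroll~\eqref{eq:rec}, the term $d_j-s_j$ receives the weight $(1-1/r)^{r-1-j}\in[1/e,1]$. These terms therefore contribute at most $\sum d_j-\frac1e\sum s_j$. Since $8/\lambda\le1/e$, we obtain
\begin{equation}\label{eq:key}
D_r\le(1-1/r)^{r-j_0}D_{j_0}+\frac{8ML}\lambda+\frac1{16h}.
\end{equation}

\emph{Step 4: the largest singleton.}
Let $k=\lceil rL/\lambda\rceil$ in case~(a) and $k=1$ in case~(b). For $y\in[0,1]$ we have $e^{-y/2}\le1-3y/8$, and hence $e^{-1-y/2}\le1/e-y/8$.

Suppose first that $M<2k/r$. In case~(a),
\[
\frac{8ML}\lambda\le\frac{16L^2}{\lambda^2}+\frac{16L}{\lambda r}
\le\frac{16}{300^2h}+\frac{16}{300h}\le\frac1{16h}.
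\]
In case~(b) the same bound holds, as only the second summand occurs. Apply~\eqref{eq:key} with $j_0=0$. Since $(1-1/r)^r\le e^{-1-1/(2r)}$, we get
\[
D_r\le\frac1e-\frac1{8r}+\frac1{8h}\le\frac1e+\varepsilon.
\]

Suppose now that $M\ge2k/r$, so that $k\le r/2$. At least $L/p$ iterations precede phase $k$. Except with probability $e^{-L}$, an element of value $M$ is tried in one of them, and then $D_k\le1-M$. Consequently
\[
(1-1/r)^{r-k}D_k\le e^{-1+k/r-M}\le e^{-1-M/2}\le\frac1e-\frac M8.
\]
Apply~\eqref{eq:key} with $j_0=k$. Since $8L/\lambda\le1/16$ and $1/h\le M+\varepsilon$, we again get $D_r\le1/e+\varepsilon$.

The choice of $j_0$ does not depend on the run. So the failure probability is at most $3e^{-L}=\delta$.
\end{proof}

We now transfer part~(a) to the algorithm of~\cite{NW} itself.

\begin{theorem}\label{th:orig}
If $f$ is strictly increasing and $r\le\sqrt n$, then Theorem~\ref{th:main}(a) holds for the unmodified \sw{} with an additional failure probability of $O\big(r^2(\tm+n\ln n)/n^2\big)$. In particular, if $r\le n^{1/3}$, $\tm=\omega(n\sqrt r)$ and $\tm=o(n^{4/3})$, then \sw{} finds a $(1-1/e)$-approximation with probability $1-o(1)$.
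\end{theorem}

\begin{proof}
We may assume that $n$ is large. Couple the two algorithms until the first iteration in which no member has cost $\lfloor b_t\rfloor$. It suffices to bound the probability that \sws{} has such an iteration.

All parents have at most $r$ one-bits. So, except with probability $\tm r^2/n^2$, no mutation flips two one-bits. Let $\ell=\lceil24\ln n\rceil$. An iteration tries an element outside $x_t$ with probability at least $(n-r)p\ge1/12$, and flips a one-bit with probability at most $r/n$. Except with probability $r(n^{-2}+\ell r/n)$, the last $\ell$ iterations of every phase $j<r$ therefore contain such a try and flip no one-bit.

Assume these events. We show by induction that cost $j$ is present throughout phase $j$. Suppose that it is present at the start of the phase, as it is for $j=0$. It can disappear only through an offspring of smaller cost. The parents have cost $j$ or $j+1$, so such an offspring is $x(j)$ with one element removed. Its value is strictly smaller, and it does not displace $x(j)$.

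After the try near the end of the phase we have $F(j+1)>F(j)$. The remaining iterations of the phase create only supersets of their parents, so they leave $F(j)$ unchanged. Hence cost $j+1$ is present when phase $j+1$ starts.
\end{proof}

Theorem~\ref{th:orig} covers every monotone submodular $f$ if ties in the first objective are broken in favour of the larger set. The run is then the run on $f(x)+\eta|x|$, for all sufficiently small $\eta>0$.

\subsection{General Cost Constraints}

Now let $f$ be monotone with submodularity ratio $\alpha>0$. Theorem~2 of~\cite{NW} states that \sw{} reaches the value $\frac\alpha2(1-e^{-\alpha})f(\hat x)$ in $O(n(B/\delta_c)\log(n+B/\delta_c))$ evaluations, where $\hat x$ is the benchmark solution of~\cite{QSYT}. We remove the dependence on $B$ and $\delta_c$.

\begin{definition}
The \emph{weight} of an element $i$ is $w_i=\max_x\,(c(x+i)-c(x))$. A set $O$ is \emph{admissible} if $\sum_{i\in O}w_i\le B$.
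\end{definition}

For linear costs, every feasible set is admissible. The benchmark $\hat x$ is admissible as well, as we now check. In its setting, the cost $c$ used by the algorithm approximates a true monotone cost $\bar c$, with $\bar c\le c\le\phi\bar c$. By definition (see~\cite[Eq.~(3)]{LQ}),
\[
\bar c(\hat x)\le B\,\frac{\alpha_c\,(1+\theta(R-1))}{\phi R},
\qquad\theta=\alpha_{\bar c}^2(1-\kappa_{\bar c})\le1.
\]
Here $\alpha_c>0$ and $\alpha_{\bar c}$ are submodularity ratios, $\kappa_{\bar c}$ is the total curvature of $\bar c$, and $R\ge|\hat x|$ is the largest size of a set of true cost at most $B$. Every marginal true cost of $i$ is at least $\theta\bar c(\{i\})$. Averaging over the element of $\hat x$ that is added first gives
\[
\bar c(\hat x)\ge\frac{1+\theta(R-1)}R\sum_{i\in\hat x}\bar c(\{i\}).
\]
Since $w_i\le\phi\bar c(\{i\})/\alpha_c$, it follows that $\sum_{i\in\hat x}w_i\le B$.

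\begin{theorem}\label{th:cost}
Let $O$ be admissible and $\varepsilon\in(0,1)$. If $t_0\ge2enL$ and $\tm\ge90\,nL/\varepsilon^2$, then with probability at least $1-\delta$, \sws{} finds a feasible solution of value at least
\[
(1-\varepsilon)\,\frac{\alpha^2}{1+\alpha+\alpha^2}\,f(O).
\]
For $\varepsilon=1/25$, this is at least $\frac\alpha2(1-e^{-\alpha})f(O)$.
\end{theorem}

\begin{proof}
We use a density threshold and the best singleton, both familiar from greedy algorithms~\cite{KMN,BV}. The threshold occurs only in the analysis. Scale so that $f(O)=1$, let $\beta$ be the claimed value, and put
\[
A=\alpha(1-\beta),\qquad\tau=(1-\varepsilon/2)A/B.
\]
From $1-\beta\ge(1+\alpha)/(1+\alpha+\alpha^2)$ we get $\beta+\beta/\alpha\le(1-\varepsilon)A$.

If some $i\in O$ has $f(\{i\})\ge\beta$, it is tried during the delay with probability at least $1-e^{-L}$, and we are done. So assume that there is no such element. Then all gains of elements of $O$ are below $\beta/\alpha\le A$.

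We maintain a number $b$, initially $0$. Call an iteration $t\ge1$ \emph{open} if $b_t\ge b$ and $f(x_t)<\beta$. Put $\xi_{t,i}=f(i\mid x_t)$ if $t$ is open, $i\in O$ and $f(i\mid x_t)\ge\tau w_i$. Put $\xi_{t,i}=0$ otherwise. A try of an element $i$ with $\xi_{t,i}>0$ is a \emph{success}, and after it we set $b=b_t+w_i$. By~\eqref{eq:sub}, every open iteration has $X_t\ge A-\tau B=\varepsilon A/2$.

Consider a run that finds no feasible solution of value at least $\beta$. By induction, after each success with $b\le B$, the value $F(b)$ is at least the sum of the gains of all successes so far. Only the last success can have $b>B$. Hence
\[
\sum_tY_t<\beta+\beta/\alpha\le(1-\varepsilon)A.
\]
A success with element $i$ in iteration $t$ prevents at most $w_i\tm/B\le Y_t\tm/(\tau B)$ later iterations from being open. The fraction of iterations $t\ge1$ that are not open is thus at most $(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$. Therefore
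\[
p\sum_tX_t\ge\frac{p\,\varepsilon^2A\,\tm}4\ge4AL>2\Big(\sum_tY_t+AL\Big).
\]
By Lemma~\ref{lem} with $m=A$, such runs have probability at most $e^{-L}$.

For the last claim, we use $\alpha/(1-e^{-\alpha})\ge1+\alpha/2+\alpha^2/12-\alpha^4/720\ge1+\alpha/2+\alpha^2/13$ on $(0,1]$. The quotient of $\alpha^2/(1+\alpha+\alpha^2)$ and $\frac\alpha2(1-e^{-\alpha})$ is then at least
\[
\frac{2+\alpha+2\alpha^2/13}{1+\alpha+\alpha^2}\ge1.05>\frac{25}{24}.\qedhere
\]
\end{proof}

For constant $\varepsilon$ the order $n\log(1/\delta)$ is optimal under standard bit mutation, since a given bit stays unflipped for $t$ iterations with probability $(1-1/n)^t$. The proof also works for real-valued costs if the parent is always $x(b_t)$.

\section{Lower Bounds}\label{sec:low}

We return to uniform constraints. The first bound matches Theorem~\ref{th:main}(a) in its dependence on $n$, $r$, $\varepsilon$ and $\delta$. We only consider $\tm\ge n$, because shorter runs miss a single decisive bit with probability at least $1/e$.

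\begin{theorem}\label{th:lower}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C$, $r\le n^{1-\gamma}$ and $h=\min\{r,1/\varepsilon\}\ge C$. Then there is a strictly increasing submodular function on which, for every $\tm\ge n$, both \sw{} and \sws{} with $t_0=0$ fail to find a $(1-1/e-\varepsilon)$-approximation with probability at least
\[
\frac1{20}\exp\Big(-\frac{C\,\tm}{n\sqrt h}\Big).
\]
\end{theorem}

\begin{proof}
Put $\kappa=\lceil2/\gamma\rceil$, $N=r-1-\kappa$ and $W=\lceil4r\sqrt{(\kappa+1)/h}\,\rceil$. For large $C$ we have $W\le r/2\le N$. Split the ground set into one special element, classes $A_1$ and $A_2$ with at least $n/3$ elements each, and a class $A_3$ with $r-1$ elements. Let $a_i=|x\cap A_i|$, and let $z$ be the bit of the special element. Define
\[
f(x)=\min\{W,\ a_1+Wz\}
+N\Big(1-\Big(1+\frac1N\Big)^{-a_2}\Big(1-\frac{a_3}{r-1}\Big)\Big).
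\]
All gains are non-negative and non-increasing in $z,a_1,a_2,a_3$, so $f$ is monotone and submodular. The special element together with $A_3$ gives $\OPT=W+N$. We argue for this $f$. Adding a sufficiently small multiple of $|x|$ makes it strictly increasing and affects no step of the proof.

\emph{Regular sets are not good enough.}
Call a set of size $j\le r$ \emph{regular} if $a_1=\min\{j,W\}$ and $a_2=(j-W)_+$. Its value $\varphi(j)$ is strictly increasing in $j$. Let $u=W/N\in(W/r,1]$. Using $u-\ln(1+u)\ge u^2/4$, we get
\[
1-\frac{\varphi(r)}{\OPT}\ge\frac{e^{-(r-W)/N}}{1+u}
\ge\frac1e\exp\Big(\frac{u^2}4-\frac{\kappa+1}N\Big)>\frac1e+\varepsilon.
\]
The last step holds because $u^2/4>4(\kappa+1)/h\ge(\kappa+1)/N+e\varepsilon$.

\emph{Regular sets are hard to leave.}
Let $y$ be a non-regular set with $|y|\le r$ and $a_3<\kappa$, and with $z=0$ or $a_1\ge W$. We claim that
\begin{equation}\label{eq:irr}
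f(y)<\varphi(|y|).
\end{equation}
For $1\le a_3<\kappa$ we have
\[
(1+1/N)^{-a_3}\le1-\frac{a_3}{N+a_3}<1-\frac{a_3}{r-1}.
\]
So replacing the elements of $A_3$ by elements of $A_2$ strictly increases $f$. Replacing the special element by an element of $A_2$ does so too when $a_1\ge W$. Among the subsets of $A_1\cup A_2$ of a given size, exactly the regular ones are best, since the gains of $A_2$ lie in $(0,1)$. This proves~\eqref{eq:irr}.

Call a mutation of a regular parent in phase $j$ \emph{harmful} if
\begin{itemize}
\item it flips at least $\kappa$ bits of $A_3$, or
\item it flips the special bit and a one-bit of $A_1$, or
\item it flips the special bit and $j<W$.
\end{itemize}
These events have probability at most $(r/n)^\kappa\le n^{-2}$, $W/n^2$ and $1/n$, respectively. The third concerns at most $W\tm/r$ iterations. Consider the modified process in which harmful mutations are redrawn. The probability of each of its runs in the true process is at least its modified probability times
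\[
\exp\Big(-2\tm\Big(\frac{W+1}{n^2}+\frac W{rn}\Big)\Big)
\ge\exp\Big(-\frac{6W\tm}{rn}\Big)
\ge\exp\Big(-\frac{C\,\tm}{n\sqrt h}\Big).
\]

It remains to show that the modified process fails with probability at least $1/20$. Its first iteration creates a regular set of size $1$ with probability at least $1/(3e)$. Suppose that in phase $j$ the population contains regular sets of all sizes up to $\min\{j+1,r\}$. Under either rule the parent is then regular of size at least $j$. So every feasible offspring is regular or satisfies~\eqref{eq:irr}. Regular offspring are therefore accepted, and they are displaced only by regular sets of the same size.

For $j\le r-2$, each iteration with $b_t>j$ creates a regular set of size $j+2$ with probability at least $(n/3-r)p\ge1/(8e)$. Each phase has at least $n^\gamma-3$ such iterations. By a union bound, all these phases succeed with probability at least $1/2$ for large $n$. In that case no feasible set of value above $\varphi(r)$ is ever created. Since $1/(6e)>1/20$, the theorem follows.
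\end{proof}

Our last result shows why gaps in the population have to be dealt with. Under the original rule the population can fall behind the window and never catch up.

\begin{theorem}\label{th:gap}
There is a constant $c_0>0$ such that, for all sufficiently large $r$ and all $n\ge r^4$, some monotone submodular function has the following property. If $n\sqrt r\le\tm\le c_0nr$, then with probability $\Omega(1)$ the unmodified \sw{} finds no $1/2$-approximation.
\end{theorem}

\begin{proof}
Take disjoint classes $A_1$ and $A_2$ of $r$ elements each, and call their bits \emph{relevant}. With $J=\lfloor r/20\rfloor$ and $a_i=|x\cap A_i|$, define
\[
f(x)=6\min\{a_1,J\}+2\min\{a_2,3\}\cdot\min\{2,(J-a_1)_+\}+a_2.
\]
An element of $A_1$ gains $6$ if $a_1\le J-3$, gains $6-2\min\{a_2,3\}$ if $a_1\in\{J-2,J-1\}$, and gains $0$ otherwise. An element of $A_2$ gains $1+2\min\{2,(J-a_1)_+\}\le5$ if $a_2<3$, and $1$ otherwise. Hence $f$ is monotone and submodular, $f(x)\le6|x|$ and $\OPT\ge r$.

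A set has \emph{type} $(a_1,a_2)$ if it has these counts and no further elements. For $j\le J+3$, let $\pi_j$ be the type $(\min\{j,J\},(j-J)_+)$. Its value $\varphi(j)$ is strictly increasing in $j$.

\emph{The population follows the types $\pi_j$.}
Let $y$ arise from a parent of type $\pi_j$ with $j\le J+2$, or from any parent of size at most $1$, by flipping at most one relevant bit. Then $f(y)\le6J+3$. If moreover $|y|\le J+3$, then $y$ has type $\pi_{|y|}$ or $f(y)<\varphi(|y|)$. For $|y|\le J$ this follows from the bounds on the gains. For larger sizes, note that irrelevant elements and elements of $A_1$ beyond the first $J$ add nothing, and that the types $(J-1,1)$ and $(J-1,2)$ have the values $6J-3$ and $6J$.

Except with probability $2r^2\tm/n^2=O(1/r)$, no mutation flips two relevant bits. Each half of a phase has $\Omega(n/\sqrt r)$ iterations, and a set of type $\pi_j$ in the window produces one of type $\pi_{j+1}$ with probability $\Omega(r/n)$ per iteration. So, except with a further probability $re^{-\Omega(\sqrt r)}$, every phase $j\le J+1$ creates $\pi_{j+1}$ in its first half and $\pi_{j+2}$ in its second half. By induction, all parents in these phases are as in the previous paragraph. At the start of phase $J+2$, the population then consists of one set of each type $\pi_0,\dots,\pi_{J+3}$.

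\emph{The population drops out of the window.}
The types $(J,3)$, $(J-1,3)$ and $(J-2,3)$ all have value $6J+3$. Mutations that flip no relevant bit leave the population unchanged. Consider the event that the first two other mutations of phase $J+2$ lead from $(J,3)$ to $(J-1,3)$ and then to $(J-2,3)$. Counting their positions among the first $\lfloor n/r\rfloor$ iterations of the phase, we see that it has probability at least
\[
\binom{\lfloor n/r\rfloor-1}2\Big(\frac{J-1}{2en}\Big)^2\Big(1-\frac{2r}n\Big)^{n/r}=\Omega(1).
\]
After this event the largest cost in $P$ is $J+1$, so the window is empty.

\emph{The population does not catch up.}
While the window is empty, the parent is uniform in $P$. The members have distinct costs. There are more than $J$ of them, because $\pi_0,\dots,\pi_J$ are Pareto optimal. Let $\Delta\ge0$ be the amount by which an iteration raises the largest cost in $P$. If $\Delta>0$, the offspring is better than its parent, so a relevant bit has flipped. A mutation flips at least $k$ bits, one of them relevant, with probability at most $(2r/n)/(k-1)!$. Thus
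\[
\Pr(\Delta\ge k)\le\frac{2r}{Jn}\sum_{d\ge0}\frac1{(k+d-1)!}\le\frac{2er}{Jn\,(k-1)!},
\]
and $\mathbb E[2^\Delta]\le1+C_1/n$ for an absolute constant $C_1$.

Let $\Gamma_k$ be the sum of these increases up to the end of phase $J+1+k$, stopped as soon as the window is non-empty again. A phase has at most $2c_0n$ iterations, so $\mathbb E[2^{\Gamma_k}]\le e^{2C_1c_0k}$. By Markov's inequality,
\[
\Pr(\exists k\ge1\colon\Gamma_k\ge k/100)\le\sum_{k\ge1}\frac{e^{2C_1c_0k}-1}{2^{k/100}-1}\le\frac12
\]
if $c_0$ is small enough. Reaching the window in phase $J+1+k$ requires $\Gamma_k\ge k$. So with probability at least $1/2$ the window stays empty and all costs remain at most $J+1+r/100$. All values are then below $r/2\le\OPT/2$.
\end{proof}

\section{Conclusions}

A sliding window does not have to wait for the greedy element at every cost value. If it moves at constant speed and gaps in the population are bridged, the time for a $(1-1/e)$-approximation is $\Theta(n\sqrt r\log(1/\delta))$ for $r\le n^{1-\Omega(1)}$. A short initial delay makes the time nearly linear for uniform constraints. It also gives the known guarantee for general costs in linear time. Our results are purely theoretical, and the effect of the two changes on practical instances remains to be tested.

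\begin{thebibliography}{99}\small
\bibitem{BV} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. SODA 2014.
\bibitem{Cr} V.~G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. IJCAI 2021. arXiv:1908.01230.
\bibitem{FN} T.~Friedrich and F.~Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. \emph{Evolutionary Computation} 23(4):543--558, 2015.
\bibitem{JCZYC} Z.~Jiang, S.~Chen, H.~Zhang, W.~Yang, and S.~Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.
\bibitem{KMN} S.~Khuller, A.~Moss, and J.~Naor. The budgeted maximum coverage problem. \emph{Information Processing Letters} 70(1):39--45, 1999.
\bibitem{LFKK} W.~Li, M.~Feldman, E.~Kazemi, and A.~Karbasi. Submodular maximization in clean linear time. NeurIPS 2022. arXiv:2006.09327.
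\bibitem{LQ} D.-X. Liu and C.~Qian. Biased Pareto optimization for subset selection with dynamic cost constraints. arXiv:2406.12383, 2024.
\bibitem{MBKVK} B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, and A.~Krause. Lazier than lazy greedy. AAAI 2015.
\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions~I. \emph{Mathematical Programming} 14:265--294, 1978.
\bibitem{NW} F.~Neumann and C.~Witt. Fast Pareto optimization using sliding window selection. arXiv:2305.07178, 2023.
\bibitem{QSYT} C.~Qian, J.-C. Shi, Y.~Yu, and K.~Tang. On subset selection with general cost constraints. IJCAI 2017.
\bibitem{YNN} X.~Yan, A.~Neumann, and F.~Neumann. Sliding window bi-objective evolutionary algorithms for optimizing chance-constrained monotone submodular functions. PPSN 2024.
\bibitem{ZV} H.~Zhang and Y.~Vorobeychik. Submodular optimization with routing constraints. AAAI 2016.
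\end{thebibliography}

\end{document}
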